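# On the second-order kinetic Langevin Monte Carlo without smoothness of the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order kinetic Langevin Monte Carlo algorithm (KLMC2) of Dalalyan and Riou-Durand evaluates the Hessian of the potential at each iterate. Its known guarantee, about $(p/\varepsilon)^{1/2}$ iterations for precision $\varepsilon$ in dimension $p$, requires a Lipschitz Hessian. We show that this requirement can be dropped and the rate improved. For every $C^2$ strongly convex potential with a Lipschitz gradient, the Wasserstein bias at step-size $h$ is at most of order $h^2\sqrt p$, up to logarithms, and Gaussian targets attain this order. With a low friction, $\widetilde O(\varkappa+\varkappa^{7/8}p^{1/4}\varepsilon^{-1/2})$ iterations suffice, where $\varkappa$ is the condition number. This holds although the algorithm can be chaotic: its Lyapunov exponent is unbounded on this class of potentials. The proof replaces contraction of the chain by an entropy argument over a range of smoothing scales, based on a dimension-free Pinsker inequality for Hessians.

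## 1. Introduction

Consider the task of sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^p$. Our only assumption on the potential is
$$
f\in C^2(\mathbb R^p),\qquad mI\preceq H(x):=\nabla^2f(x)\preceq MI\quad\text{for all }x, \tag{1}
$$
with $m>0$. We set $\varkappa=M/m$ and denote the standard Gaussian distribution by $\mathcal N$. Given a friction $\gamma>0$, a Brownian motion $W$ and an adapted force $F$, consider
$$
dX_t=V_t\,dt,\qquad dV_t=-(\gamma V_t+F_t)\,dt+\sqrt{2\gamma}\,dW_t. \tag{2}
$$
The choice $F_t=\nabla f(X_t)$ gives the kinetic Langevin diffusion, which preserves $\pi\otimes\mathcal N$. Freezing this force on intervals of length $h$ gives the KLMC algorithm of Cheng et al. (2018).

Dalalyan and Riou-Durand (2020) proposed to linearize the force instead. For $t=kh+s$ with $0\le s<h$, let $U_s$ be the velocity that the particle would have if no force acted after time $kh$, and let $d_s$ be the resulting displacement. Their algorithm KLMC2 is (2) with
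$$
F_t=\nabla f(X_{kh})+H(X_{kh})\,d_s,\qquad d_s=\int_0^sU_u\,du,\qquad U_s=e^{-\gamma s}V_{kh}+\sqrt{2\gamma}\int_0^se^{-\gamma(s-u)}dW_{kh+u}. \tag{3}
$$
Let $\nu_k$ be the law of $X_{kh}$. Their Theorem 3 assumes that $H$ is $M_2$-Lipschitz in the spectral norm, that $\gamma^2\ge m+M$ and that $h\lesssim m/(\gamma M)\wedge m/(M_2\sqrt p)$. Apart from a transient term and an exponentially small one, it bounds the Wasserstein distance $W_2(\nu_k,\pi)$ by
$$
\frac{2M_2}{m}\,h^2p+\varkappa h^2\sqrt{2Mp}. \tag{4}
$$

The assumption on $H$ looks indispensable. A step has length about $h\sqrt p$, and under (1) alone the Hessian at its starting point may be unrelated to the Hessians along it. This leads to three questions.

- **Q1.** Does KLMC2 owe its second-order accuracy to the smoothness of the Hessian?
- **Q2.** What is the true dependence of its error on the dimension?
- **Q3.** Does it inherit the contraction of the diffusion, and does its accuracy depend on this?

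Section 2 shows that, up to logarithms, the bound obtained by setting $M_2=0$ in (4) holds for every potential satisfying (1). Section 3 shows that its dependence on $h$ and $p$ is sharp, and that contraction can fail at an arbitrarily fast rate. After a review of related work and a conclusion, Sections 6 to 9 contain the proofs.

## 2. Error bound for the KLMC2 in Wasserstein distance

We first recall the explicit form of the algorithm. Put $\psi_0(t)=e^{-\gamma t}$, $\psi_{j+1}(t)=\int_0^t\psi_j$ and $\varphi_{j+1}(t)=\int_0^te^{-\gamma(t-u)}\psi_j(u)\,du$. Integrating (2)–(3), the iterates $(\vartheta_k,v_k)=(X_{kh},V_{kh})$ satisfy
$$
\begin{aligned}
v_{k+1}&=\psi_0v_k-\psi_1\nabla f(\vartheta_k)+\sqrt{2\gamma}\,\xi^{(1)}-H(\vartheta_k)\big(\varphi_2v_k+\sqrt{2\gamma}\,\xi^{(3)}\big),\\
\vartheta_{k+1}&=\vartheta_k+\psi_1v_k-\psi_2\nabla f(\vartheta_k)+\sqrt{2\gamma}\,\xi^{(2)}-H(\vartheta_k)\big(\varphi_3v_k+\sqrt{2\gamma}\,\xi^{(4)}\big).
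\end{aligned}\tag{5}
$$
The coefficients are evaluated at $h$. The Gaussian vectors $\xi^{(1)},\dots,\xi^{(4)}$ are the integrals $\int_0^h\phi(h-u)\,dW_{kh+u}$ for $\phi=\psi_0,\psi_1,\varphi_2,\varphi_3$. These functions vanish at zero to the orders $0,1,2,3$, so they are linearly independent. An iteration costs one gradient and two Hessian-vector products.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $f$ satisfy (1), let $(\vartheta_0,v_0)\sim\nu_0\otimes\mathcal N$, and assume that either $\gamma\ge\sqrt M$ or $\gamma=\sqrt m$. Set*
$$
\gamma_*=1\wedge\frac{\gamma}{\sqrt M},\qquad \ell=\log\Big(e+\frac{p}{h\sqrt M}\Big).
$$
*If $h\le c\sqrt m/(M\ell^{3/2})$, then for every $k\ge0$,*
$$
W_2(\nu_k,\pi)\le Ce^{-cmkh/\gamma}\sqrt{\frac{\mathrm{KL}(\nu_0\,|\,\pi)}{m}}+\frac{C\ell^{5/2}}{\sqrt{\gamma_*}}\;\varkappa h^2\sqrt{Mp}.
$$

The proof is in Section 8. For $\gamma\ge\sqrt M$ it uses only classical tools. The case $\gamma=\sqrt m$ also uses the hypercontractivity theorem of Li and Lu (2026), which is stated in Section 7.

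The theorem compares with (4) as follows.

- No modulus of continuity of the Hessian appears, either in the bound or in the condition on $h$.
- The term $h^2p$ is absent. The theorem therefore improves the dependence on the dimension even when $M_2=1$.
- The admissible step-size depends on $p$ only through a logarithm.
- The price is the factor $\ell^{5/2}$, and an initial error measured in Kullback-Leibler divergence.

Take $\nu_0$ Gaussian with covariance $I/M$, centered at the minimizer of $f$, so that $\mathrm{KL}(\nu_0|\pi)\le\frac p2\log\varkappa$. Choosing $h$ as large as the theorem permits, we obtain $\sqrt m\,W_2(\nu_k,\pi)\le\varepsilon$ after
$$
k=\widetilde O\Big(\varkappa^{3/2}+\frac{\varkappa^{5/4}p^{1/4}}{\sqrt\varepsilon}\Big)\ \text{ if }\gamma=\sqrt M,\qquad
k=\widetilde O\Big(\varkappa+\frac{\varkappa^{7/8}p^{1/4}}{\sqrt\varepsilon}\Big)\ \text{ if }\gamma=\sqrt m, \tag{6}
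$$
iterations, where $\widetilde O$ hides logarithmic factors.

Here is the mechanism, with $m$, $M$ and $\gamma$ of order one. The force error $F_t-\nabla f(X_t)$ can be as large as $h\sqrt p$, which gives an entropy bound of order $h^2p$. However, the law of a blurred position $X_t+\sqrt r\,N$, with $N\sim\mathcal N$, responds only to the conditional mean of this error given the blurred position and the velocity.

Conditional means of a Hessian turn out to be very stable. A change of measure of entropy $K$ moves them by only $O(\sqrt K)$ in Frobenius norm (Lemma 1). As a result, the crude entropy bound already implies that the conditional force error is of order $h^2\sqrt{p/r}$. Removing the blur at scale $r$ costs $\sqrt r$ times this quantity. Each dyadic scale between $r=h^2$ and $r\approx1$ thus contributes $h^2\sqrt p$.

## 3. Sharpness of the bound and lack of contraction

The factor $h^2\sqrt p$ cannot be improved by any smoothness assumption.

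**Proposition 1.** *Let $f(x)=M|x|^2/2$ and $\gamma>0$, and let the initial condition have a finite second moment. There is a constant $C'$, depending only on $\gamma/\sqrt M$, such that for $h\sqrt M\le1/C'$,*
$$
\limsup_{k\to\infty}\Big|W_2(\nu_k,\pi)-\frac{h^2\sqrt{Mp}}{12}\Big|\le C'h^3M\sqrt p .
$$

We turn to Q3. The conditional mean of $v_{k+1}$ contains $H(\vartheta_k)v_k$, which is a Lipschitz function of the state only if $f$ is quadratic. Dalalyan and Riou-Durand handle this by using $M_2$ to obtain a contraction for velocities of moderate size. Under (1) alone, the instability also affects typical trajectories.

**Proposition 2.** *Let $p=1$, $m<M$, $\gamma h\le1$ and $Mh^2\le1/2$. For every $R>0$ there is a potential satisfying (1), with bounded derivatives of all orders greater than one, such that for every deterministic initial state and every $k\ge1$,*
$$
\mathbf E\log\Big\|\frac{\partial(\vartheta_{k+1},v_{k+1})}{\partial(\vartheta_1,v_1)}\Big\|\ge Rk .
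$$
*The derivative is taken with the noise held fixed.*

Thus, however small the step-size, some potential makes infinitesimally close copies of the chain separate exponentially fast under common noise. Theorem 1 applies to that potential with the same constants as to any other.

## 4. Related work

KLMC2 was studied further by Dalalyan, Karagulyan and Riou-Durand (2019), who remove strong convexity but keep a Lipschitz Hessian. We know of no second-order guarantee for it without such an assumption. For the UBU splitting, Paulin and Whalley (2024) obtain the rate $p^{1/4}\varepsilon^{-1/2}$ under a stronger tensor-norm bound on third derivatives. Under (1), the randomized midpoint method of Shen and Lee (2019) has the rate $p^{1/3}\varepsilon^{-2/3}$.

The closest result is that of Chen, Chewi, Lu and Zhang (2026a). They prove that the exponential midpoint method, which uses only gradients, needs $\widetilde O(\varkappa^{5/4}p^{1/4}\varepsilon^{-1/2})$ iterations under (1). Second-order bias without third derivatives is therefore already known for that scheme. Their analysis combines cancellations at stationarity with contraction at the friction $2\sqrt M$, and it does not address smaller frictions. Proposition 2 rules out a synchronous contraction for KLMC2. Our argument never compares two copies of the chain, which is also why it applies at low friction and lowers the exponent of $\varkappa$ in (6).

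More elaborate samplers have a better dependence on the dimension: $p^{1/5}$ in Chen et al. (2026b), and subpolynomial in OpenAI (2026) when computation between queries is unrestricted. We make no claim of optimality among all algorithms.

Several ideas in the proof are borrowed. Conditioning the drift error on the current state is central in Mou et al. (2019). The control in Section 7 is a coupling by change of measure, as in Guillin and Wang (2012). The Gaussian channel and its reversal in Section 8 are the two halves of the proximal sampler of Lee, Shen and Tian (2021). Lemma 2 uses Maurey's empirical method at several scales, in the spirit of Rudelson and Vershynin (2008).

## 5. Conclusion

The answer to Q1 is negative: a bounded Hessian is enough for second-order accuracy. For Q2, at fixed condition number the worst-case bias is of order $h^2\sqrt p$ up to logarithms, with or without a Lipschitz Hessian. For Q3, the chain can be chaotic, and it remains accurate in law. The table lists the numbers of iterations, omitting logarithms and the dependence on $m$, $M$ and $M_2$.

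| Algorithm | Assumption | Iterations | Source |
|---|---|---|---|
| KLMC | (1) | $p^{1/2}\varepsilon^{-1}$ | Cheng et al. (2018) |
| KLMC2 | (1) and Lipschitz Hessian | $p^{1/2}\varepsilon^{-1/2}$ | Dalalyan and Riou-Durand (2020) |
| KLMC2 | (1) | $p^{1/4}\varepsilon^{-1/2}$ | Theorem 1 |

We do not know whether the logarithms or the powers of $\varkappa$ in Theorem 1 are necessary.

## 6. Proofs of two entropy inequalities for Hessians

Multiplying positions and times by $\sqrt M$, we assume from now on that $M=1$. Then $\varkappa=1/m$ and $\gamma_*=1\wedge\gamma$. In Sections 6 to 8 the hypotheses of Theorem 1 are in force, so that $\gamma_*\ge\sqrt m$ and $h\le1/2$.

We write $a\lesssim b$ when $a\le Cb$ for a universal $C$, and set $\Lambda=\ell^{3/2}$. For a random vector $Z$, its law is $\mathcal L(Z)$, its norm is $\|Z\|_2=(\mathbf E|Z|^2)^{1/2}$, and $\mathrm{KL}(Z|\mu)$ means $\mathrm{KL}(\mathcal L(Z)|\mu)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

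An $a$-strongly log-concave distribution $q\propto e^{-\Phi}$ satisfies the Poincaré inequality with constant $1/a$. It also satisfies the Talagrand and logarithmic Sobolev inequalities (Otto and Villani, 2000):
$$
W_2^2(\rho,q)\le\frac2a\,\mathrm{KL}(\rho|q)\le\frac1{a^2}\int\Big|\nabla\log\frac{d\rho}{dq}\Big|^2d\rho. \tag{7}
$$
For a $C^1$ diffeomorphism $T$, the change of variables formula gives
$$
\mathrm{KL}(T_\#\rho\,|\,q)=\mathrm{KL}(\rho|q)+\int\big(\Phi\circ T-\Phi-\log|\det\nabla T|\big)\,d\rho. \tag{8}
$$
We record that $\mathrm{KL}((X,G)\,|\,\pi\otimes\mathcal N)\le K$ implies
$$
\|G\|_2^2+\|\nabla f(X)\|_2^2\lesssim p+K,\qquad |\mathbf E[G\cdot\nabla f(X)]|\lesssim\sqrt{K(p+K)}. \tag{9}
$$
Indeed, (7) gives $\|G\|_2\le\sqrt p+\sqrt{2K}$ and $\|\mathbf E[G|X]\|_2\le\sqrt{2K}$. Formula (8) with $T=\mathrm{id}-\frac12\nabla f$ gives $0\le K-\frac38\|\nabla f(X)\|_2^2+p\log2$.

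For a general matrix field of spectral norm at most one, the next inequality would need a factor $p$. It is dimension-free because $H$ is the Jacobian of a Lipschitz map.

**Lemma 1.** *Let $q\propto e^{-\Phi}$ with $aI\preceq\nabla^2\Phi\preceq2aI$ for some $a>0$. For every probability measure $\rho$,*
$$
\Big\|\int H\,d\rho-\int H\,dq\Big\|_F^2\le140\,\mathrm{KL}(\rho|q).
$$

*Proof.* Dilating the space and replacing $f$ by $af(\cdot/\sqrt a)$, we may take $a=1$. Assume that $K=\mathrm{KL}(\rho|q)$ is finite, and put
$$
\Delta=\int H\,d(\rho-q),\qquad A=\Delta/10,\qquad\alpha=\|A\|_F,\qquad u=\nabla f-\int\nabla f\,dq .
$$
Since $\|A\|\le1/2$, the map $T=\mathrm{id}+Au$ is a diffeomorphism. The eigenvalues of $AH$ are real and lie in $[-1/2,1/2]$, so $\log\det(I+AH)\ge\operatorname{tr}(AH)-\alpha^2$.

By (7), there are $X\sim\rho$ and $X'\sim q$ with $w:=\|X-X'\|_2\le\sqrt{2K}$. The left side of (8) is nonnegative and $\nabla^2\Phi\preceq 2I$. Hence
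$$
\mathbf E\operatorname{tr}(AH(X))\le K+\mathbf E[\nabla\Phi(X)\cdot Au(X)]+\|Au(X)\|_2^2+\alpha^2 .
$$
Integration by parts under $q$ gives
$$
\mathbf E\operatorname{tr}(AH(X'))=\mathbf E[\nabla\Phi(X')\cdot Au(X')],\qquad \|A\nabla\Phi(X')\|_2^2=\mathbf E\operatorname{tr}\big(A\nabla^2\Phi(X')A\big)\le2\alpha^2 .
$$
The Poincaré inequality gives $\|Au(X')\|_2\le\alpha$, so $\|Au(X)\|_2\le\alpha+w/2$. We subtract the two trace formulas and use that $\nabla\Phi$ is $2$-Lipschitz and $u$ is $1$-Lipschitz:
$$
10\alpha^2=\operatorname{tr}(A\Delta)\le K+2w(\alpha+w/2)+\sqrt2\,\alpha w+(\alpha+w/2)^2+\alpha^2\le K+5\alpha^2+3w^2 .
$$
Therefore $5\alpha^2\le7K$, which is the claim. ∎

In the algorithm, the matrix $\Delta$ multiplies a vector on which $\rho$ itself depends. The next lemma shows that this dependence costs only logarithms. For $0<r\le1$, let $q_y(x)\propto e^{-f(x)-|x-y|^2/2r}$ and $\bar H(y)=\int H\,dq_y$. Let $\mathsf Q_r$ be the law of $(X,X+\sqrt rN,\Gamma)$ when $X\sim\pi$ and the standard Gaussian vectors $N\in\mathbb R^p$ and $\Gamma\in\mathbb R^{2p}$ are independent.

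**Lemma 2.** *Assume that $\mathrm{KL}((X,Y,\Gamma)\,|\,\mathsf Q_r)\le K$. Write $\Gamma=(\Gamma_1,\Gamma_2)$ and let $G=\varrho\Gamma_1+\varrho'\Gamma_2$ with $\varrho^2+\varrho'^2=1$. Then*
$$
\big\|\big(\mathbf E[H(X)|Y,\Gamma]-\bar H(Y)\big)G\big\|_2\lesssim\Lambda\sqrt K+h\sqrt p .
$$

*Proof.* Put $A=\mathbf E[H(X)|Y,\Gamma]-\bar H(Y)$, so that $\|A\|\le1$. By the chain rule,
$$
\mathbf E\,\mathrm{KL}\big(\mathcal L(\Gamma|Y)\,|\,\mathcal N\big)+\mathbf E\,\mathrm{KL}\big(\mathcal L(X|Y,\Gamma)\,|\,q_Y\big)\le K. \tag{10}
$$
Lemma 1 with $a=1/r$ then gives $\mathbf E\|A\|_F^2\le140K$.

**Step 1: approximating $A$ from samples.** Let $X_1,X_2,\dots$ be conditionally independent copies of $X$ given $(Y,\Gamma)$. For $1\le i\le n:=\lceil\log_2(1/h)\rceil$, set
$$
\theta_i=2^{-i},\qquad N_i=\lceil40\ell/\theta_i^2\rceil,\qquad \hat A_i=\frac1{N_i}\sum_{l\le N_i}H(X_l)-\bar H(Y).
$$
The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
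$$
\mathbf P\big(\|\hat A_i-A\|>\theta_i\,\big|\,Y,\Gamma\big)\le2p\,e^{-N_i\theta_i^2/8}\le 2p\,(h/p)^5 .
$$
So the event $\Omega=\{\|\hat A_i-A\|\le\theta_i\text{ for all }i\le n\}$ satisfies $\mathbf P(\Omega^c|Y,\Gamma)\le h^2$.

Let $S_0=0$, and obtain $S_i$ from $\hat A_i$ by replacing each eigenvalue $z$ with $\operatorname{sign}(z)(|z|-\theta_i)_+$. On $\Omega$ we have $\|S_i-A\|\le2^{1-i}$ for $0\le i\le n$, and Weyl's inequality gives $\|S_i\|_F\le\|A\|_F$. Define
$$
B_i=(S_i-S_{i-1})\,\mathbf 1\{\|S_i-S_{i-1}\|\le6\theta_i\}.
$$
On $\Omega$ all the indicators equal one. Thus $\|A-\sum_iB_i\|$ is at most $2h$ on $\Omega$, and at most $7$ everywhere. Since $G$ is a function of $\Gamma$, we obtain
$$
\Big\|\Big(A-\sum_iB_i\Big)G\Big\|_2\lesssim h\|G\|_2\lesssim h\sqrt{p+K},\qquad \mathbf E\|B_i\|_F^2\lesssim K+\theta_i^2h^2p. \tag{11}
$$

**Step 2: few samples reveal little about $G$.** The matrix $B_i$ is measurable with respect to $\mathcal G_i=\sigma(Y,X_1,\dots,X_{N_i})$. By the chain rule and (10),
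$$
\mathbf E\,\mathrm{KL}\big(\mathcal L(G|\mathcal G_i)\,|\,\mathcal N\big)\le\mathbf E\,\mathrm{KL}\big(\mathcal L(\Gamma,X_1,\dots,X_{N_i}|Y)\,\big|\,\mathcal N\otimes q_Y^{\otimes N_i}\big)\le N_iK .
$$
Applying (7) conditionally, we find $G_i\sim\mathcal N$, independent of $\mathcal G_i$, with $\|G-G_i\|_2^2\le2N_iK$. Hence
$$
\|B_iG\|_2\le\big(\mathbf E\|B_i\|_F^2\big)^{1/2}+6\theta_i\sqrt{2N_iK}\lesssim\sqrt{\ell K}+\theta_ih\sqrt p .
$$
It remains to sum over $i\le n\lesssim\ell$ and add the first bound in (11). ∎

## 7. Proof of the stability of the diffusion under force errors

This section concerns an arbitrary force. Let $g\in C^2$ satisfy $\frac m2I\preceq\nabla^2g\preceq I$. Let $\mu_g(x,v)\propto e^{-g(x)-|v|^2/2}$, and let $P_t$ be the semigroup of the kinetic Langevin diffusion with potential $g$.

For $\gamma=\sqrt m$ we use the following result of Li and Lu (2026, Theorem 5.2). *Suppose that $g$ is smooth and convex, that $|\nabla^2g|\le C_g(1+|\nabla g|)$, and that the distribution proportional to $e^{-g}$ satisfies the logarithmic Sobolev inequality with constant $a$. Then there are $\tau>0$ and $\alpha>1$, depending only on $\gamma/\sqrt a$, such that $P_{\tau/\sqrt a}$ is a contraction from $L^q(\mu_g)$ to $L^{1+\alpha(q-1)}(\mu_g)$ for all $q>1$.*

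They state this for the adjoint semigroup, which is conjugate to $P_t$ by $v\mapsto-v$. Taking $a=m/2$ and iterating, we get a universal constant $C$ such that, for $\gamma=\sqrt m$,
$$
\|P_T\|_{L^2(\mu_g)\to L^4(\mu_g)}\le1\qquad\text{for all }T\ge C/\sqrt m. \tag{12}
$$
The bound extends to $g\in C^2$ by mollification. Indeed, the mollified gradients converge uniformly, so the semigroups converge pointwise on bounded continuous functions, and the invariant laws converge in total variation.

**Proposition 3.** *Let $Z_t=(X_t,V_t)$ solve (2) with $\int_0^t\|F_s\|_2^2ds<\infty$ for all $t$. Put*
$$
D(t)=\mathrm{KL}(Z_t|\mu_g),\qquad\delta(t)=\big\|\mathbf E[F_t|Z_t]-\nabla g(X_t)\big\|_2,\qquad b=\delta^2/\gamma,
$$
*and assume $D(0)<\infty$. There is a universal $C_1\ge1$ such that the following hold with $T_0=\gamma/\gamma_*$ and $T_1=C_1\gamma/m$.*

*(a) For $s\le t$, we have $D(t)\le D(s)+\int_s^tb$.*

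*(b) For all $t$, we have $D(t+T_1)\le\frac12D(t)+\int_t^{t+T_1}b$.*

*(c) For all $t$ and every distribution $\sigma$ on $\mathbb R^{2p}$,*
$$
D(t+T_0)\le\mathrm{KL}(\sigma|\mu_g)+\frac{C_1}{\gamma_*}W_2^2(\mathcal L(Z_t),\sigma)+\int_t^{t+T_0}b .
$$

*Proof.* An Itô process with integrable drift and constant diffusion matrix has the same one-time marginals as some weak solution of the equation whose drift is the conditional mean of the original drift given the current state (Brunick and Shreve, 2013, Corollary 3.7). We may therefore assume that $F_t=\nabla g(X_t)+u_t$ with $\|u_t\|_2=\delta(t)$ for almost every $t$. We shift time so that the interval under consideration starts at zero.

**Step 1: an entropy inequality.** By Girsanov's theorem in its entropic form (Lehec, 2013, Proposition 1), adding an adapted drift to a Brownian motion creates a relative entropy of at most half the expected energy of the drift. Hence
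$$
\mathbf E\,\mathrm{KL}\big(\mathcal L(Z_T|Z_0)\,|\,P_T(Z_0,\cdot)\big)\le\mathcal A:=\frac1{4\gamma}\int_0^T\|u_t\|_2^2\,dt .
$$
Suppose that $\|P_T\|_{L^2\to L^q}\le1$. For bounded $\phi$, two applications of the Donsker-Varadhan formula give
$$
\tfrac12\mathbf E\phi(Z_T)\le\mathcal A+\mathbf E\log P_Te^{\phi/2}(Z_0)\le\mathcal A+\tfrac1q\mathrm{KL}(Z_0|\mu_g)+\log\|P_Te^{\phi/2}\|_{L^q(\mu_g)} .
$$
The last term is at most $\frac12\log\int e^\phi d\mu_g$. Optimizing over $\phi$,
$$
\mathrm{KL}(Z_T|\mu_g)\le\frac2q\,\mathrm{KL}(Z_0|\mu_g)+\frac1{2\gamma}\int_0^T\|u_t\|_2^2\,dt. \tag{13}
$$
The value $q=2$ is always allowed and proves (a). By (12), the value $q=4$ proves (b) when $\gamma=\sqrt m$.

**Step 2: changing the initial law.** Couple $Z_0'\sim\sigma$ optimally with $Z_0$. Put $\Delta=Z_0'-Z_0$ and $\chi(t)=\cos^2(\pi t/2T)$. Let $y$ solve
$$
y''+\gamma y'+\mathsf H_ty=0,\qquad (y,y')(0)=\Delta,\qquad\mathsf H_t=\int_0^1\nabla^2g(X_t+\theta\chi y)\,d\theta .
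$$
This equation is well posed, since $\mathsf H_ty=\chi^{-1}(\nabla g(X_t+\chi y)-\nabla g(X_t))$ is $1$-Lipschitz in $y$.

The process $Z'=Z+(\chi y,(\chi y)')$ starts from $Z_0'$ and satisfies $Z_T'=Z_T$. It solves (2) with the force $\nabla g(X_t')+u_t-w_t$, where
$$
w=\chi''y+2\chi'y'+\gamma\chi'y .
$$
Applying (13) to $Z'$ with $q=2$,
$$
D(T)\le\mathrm{KL}(\sigma|\mu_g)+\frac1\gamma\int_0^T\|w_t\|_2^2\,dt+\int_0^Tb. \tag{14}
$$

If $\gamma\le1$ and $T=T_0=1$, Gronwall's inequality gives $|w_t|\lesssim|\Delta|$, and (c) follows.

If $\gamma\ge1$, we use the quadratic form of Dalalyan and Riou-Durand (2020, Proposition 1). With $z=y'+\gamma y$,
$$
\frac\gamma2\frac d{dt}\big(|z|^2+|y'|^2\big)=-z\cdot\mathsf H_tz-y'\cdot(\gamma^2I-\mathsf H_t)y'\le0 .
$$
Thus $|y'|+\gamma|y|\lesssim\gamma|\Delta|$, and $|w_t|\lesssim\gamma|\Delta|/T$ whenever $T\ge\gamma$. The middle term in (14) is then at most $C(\gamma/T)\|\Delta\|_2^2$. The choice $T=T_0=\gamma$ proves (c). For (b), take $T=T_1$ with $C_1$ large and $\sigma=\mu_g$, for which (7) gives $\|\Delta\|_2^2\le4D(0)/m$. ∎

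## 8. Proof of the error bound for the KLMC2

Let $(X,V)$ be the process (2)–(3), and assume $\mathrm{KL}(\nu_0|\pi)<\infty$. Put
$$
D_0(t)=\mathrm{KL}((X_t,V_t)\,|\,\pi\otimes\mathcal N),\qquad K(t)=D_0(h\lfloor t/h\rfloor).
$$

### 8.1. The force error seen through a Gaussian blur

**Proposition 4.** *Let $N\sim\mathcal N$ be independent of the process, and let $h^2\le r\le1$. Then*
$$
\|F_t-\nabla f(X_t)\|_2\lesssim h\sqrt{p+K(t)}, \tag{15}
$$
$$
\big\|\mathbf E\big[F_t-\nabla f(X_t)\,\big|\,X_t+\sqrt rN,\,V_t\big]\big\|_2\lesssim\Lambda h\sqrt{K(t)}+\Lambda h^2\sqrt{p/r}. \tag{16}
$$

*Proof.* The error vanishes at grid times, so let $t=kh+s$ with $0<s<h$. Abbreviate $X=X_{kh}$, $K=K(t)$ and $P=p+K$. From (2)–(3),
$$
V_t=U_s-\psi_1(s)\nabla f(X)-H(X)w_s,\qquad w_s=\int_0^se^{-\gamma(s-u)}d_u\,du .
$$
By (9), $\|U_s\|_2+\|\nabla f(X)\|_2\lesssim\sqrt P$, uniformly in $s$. Consequently,
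$$
\|d_s\|_2+\|V_t-U_s\|_2\lesssim h\sqrt P,\qquad\|w_s\|_2+\|X_t-X-d_s\|_2\lesssim h^2\sqrt P. \tag{17}
$$
This proves (15).

**Step 1: Gaussian coordinates.** Suppose for a moment that $(X,V_{kh})\sim\pi\otimes\mathcal N$. Then $U$ is a stationary Ornstein-Uhlenbeck process independent of $X$. The coordinates of $(U_s,d_s,w_s)$ are independent copies of a nondegenerate centered Gaussian triple. Its standard deviations are $1$, some $\tau\le h$, and at most $h^2/2$. Gram-Schmidt orthogonalization gives
$$
d_s=\tau(\varrho U_s+\varrho'\xi),\qquad w_s=a_1U_s+a_2\xi+a_3\xi',
$$
with $\varrho^2+\varrho'^2=1$, $|a_1|\le h^2/2$, and $(X,U_s,\xi,\xi')\sim\pi\otimes\mathcal N^{\otimes3}$.

Under the actual law we define $\xi$ and $\xi'$ by the same linear relations. By data processing, $\mathrm{KL}((X,U_s,\xi,\xi')\,|\,\pi\otimes\mathcal N^{\otimes3})\le K$.

For fixed $(X,\xi,\xi')$, the map $U_s\mapsto V_t$ is affine with matrix $I-a_1H(X)$, whose log-determinant is $O(h^2p)$. No derivative of $H$ is involved. By (9) and (17),
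$$
\mathbf E|V_t|^2-\mathbf E|U_s|^2\lesssim h\sqrt{KP}+h^2P\lesssim K+h^2p .
$$
We apply (8) conditionally on $(X,\xi,\xi')$ and then discard $\xi'$. With $\Gamma=(V_t,\xi)$, this gives
$$
\mathrm{KL}((X,\Gamma)\,|\,\pi\otimes\mathcal N^{\otimes2})\lesssim K+h^2p. \tag{18}
$$

**Step 2: the points along the step.** Put $G=\varrho V_t+\varrho'\xi$, and $X^\theta=X+\theta\tau G$ for $\theta\in[0,1]$. By (17), both $d_s$ and $X_t-X$ are within $O(h^2\sqrt P)$ of $\tau G$ in $L^2$. Hence
$$
F_t-\nabla f(X_t)=\tau\int_0^1\big(H(X^0)-H(X^\theta)\big)G\,d\theta+\mathcal R,\qquad\|\mathcal R\|_2\lesssim h^2\sqrt P. \tag{19}
$$
The map $(X,\Gamma)\mapsto(X^\theta,\Gamma)$ preserves volume, and
$$
\mathbf E[f(X^\theta)-f(X)]\le h\,|\mathbf E[G\cdot\nabla f(X)]|+\tfrac12h^2\|G\|_2^2 .
$$
By (8) and (9), the bound (18) therefore also holds for $(X^\theta,\Gamma)$.

Let $Y=X_t+\sqrt rN$. Given the process, the law of $Y$ has entropy $|X_t-X^\theta|^2/2r$ relative to the Gaussian law with mean $X^\theta$ and covariance $rI$. Moreover, $\|X_t-X^\theta\|_2\lesssim h\sqrt P$. The chain rule, convexity and $h^2\le r\le1$ give
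$$
\mathrm{KL}((X^\theta,Y,\Gamma)\,|\,\mathsf Q_r)\lesssim K+h^2p+h^2P/r\lesssim K+h^2p/r .
$$
Lemma 2 now shows that, for every $\theta\in[0,1]$,
$$
\big\|\mathbf E[H(X^\theta)G\,|\,Y,\Gamma]-\bar H(Y)G\big\|_2\lesssim\Lambda\big(\sqrt K+h\sqrt{p/r}\big).
$$
The vector $\bar H(Y)G$ does not depend on $\theta$, so it cancels when we condition (19) on $(Y,\Gamma)$. Since $V_t$ is a component of $\Gamma$, Jensen's inequality yields (16). ∎

By (15), Proposition 3(a) and induction over the steps, $D_0$ is bounded on bounded intervals. All the quantities below are therefore finite.

### 8.2. A ladder of smoothed processes

Let $c_0\le1/(4C_1)$ be a small universal constant, to be fixed at the end. Set $r_0=0$ and $r_j=4^jh^2$ for $j\ge1$. Let $J$ be the largest index with $r_J\le c_0\gamma_*$. If the constant $c$ of the theorem is small enough, then $1\le J\lesssim\ell$.

Let $(\beta_r)_{r\ge0}$ be a Brownian motion independent of everything else, and include it in the filtration at time zero. For $0\le j\le J$, define
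$$
Y_j(t)=X_t+\beta_{r_j},\qquad\pi_j=\pi*\mathcal L(\beta_{r_j})\propto e^{-f_j}.
$$
For $j\ge1$ we have $\nabla^2f_j(y)=I/r_j-\operatorname{Cov}(q_y)/r_j^2$, where $q_y$ is taken with $r=r_j$. The Brascamp-Lieb and Cramér-Rao inequalities place this covariance between $(1+1/r_j)^{-1}I$ and $(m+1/r_j)^{-1}I$. Hence $\frac m2I\preceq\nabla^2f_j\preceq I$.

Each pair $(Y_j,V)$ solves (2) with the same force $F$. Proposition 3 therefore applies to it, with $g=f_j$ and
$$
D_j(t)=\mathrm{KL}((Y_j(t),V_t)\,|\,\pi_j\otimes\mathcal N),\qquad\delta_j(t)=\big\|\mathbf E[F_t|Y_j(t),V_t]-\nabla f_j(Y_j(t))\big\|_2,\qquad b_j=\delta_j^2/\gamma .
$$
By data processing, $D_0\ge D_1\ge\dots\ge D_J$.

**Lemma 3.** *At every time $t$,*
$$
\delta_j\lesssim\sum_{i<J}\sqrt{r_{i+1}(D_i-D_J)}+\Lambda h\sqrt K+\Lambda h^2\sqrt{p/r_{j+1}},\qquad 0\le j\le J, \tag{20}
$$
$$
W_2(\mathcal L(X_t),\pi)\lesssim\sqrt{\varkappa D_J}+\sum_{i<J}\sqrt{r_{i+1}D_i}, \tag{21}
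$$
$$
D_j(t+T_0)\le D_j(t)-\tfrac12\big(D_j(t)-D_J(t)\big)+\int_t^{t+T_0}b_j,\qquad 0\le j<J. \tag{22}
$$

*Proof.* For $i<j$, consider the reverse kernel
$$
q^{ij}_y(x)\propto\exp\Big(-f_i(x)-\frac{|x-y|^2}{2(r_j-r_i)}\Big).
$$
It maps $\pi_j$ to $\pi_i$, and $\int\nabla f_i\,dq^{ij}_y=\nabla f_j(y)$. It is $(r_j-r_i)^{-1}$-strongly log-concave, so (7) and the chain rule give
$$
W_2(q^{ij}_y,q^{ij}_{y'})\le|y-y'|,\qquad\mathbf E\,W_2^2\big(\mathcal L(Y_i|Y_j,V),q^{ij}_{Y_j}\big)\le2r_j(D_i-D_j). \tag{23}
$$

For $j=0$, (20) follows from (15). For $j\ge1$, write
$$
F_t-\nabla f_j(Y_j)=\big(F_t-\nabla f(X_t)\big)+\sum_{i<j}\big(\nabla f_i(Y_i)-\nabla f_{i+1}(Y_{i+1})\big).
$$
The conditional mean of the first term is bounded by (16). By (23), the conditional mean of the $i$th summand given $(Y_{i+1},V)$ has norm at most $\sqrt{2r_{i+1}(D_i-D_{i+1})}$. Conditioning on $(Y_j,V)$ instead can only decrease this norm, because $Y_j-Y_{i+1}$ is independent of $(Y_i,Y_{i+1},V)$. This proves (20).

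Next, (23) and the triangle inequality give
$$
W_2(\mathcal L(Y_i),\pi_i)\le\sqrt{2r_{i+1}D_i}+W_2(\mathcal L(Y_{i+1}),\pi_{i+1}).
$$
Summing over $i<J$ and applying (7) to $\pi_J$ proves (21).

Finally, let $\sigma$ be the law of $(Y',V_t)$, where $Y'$ is drawn from $q^{jJ}_{Y_J(t)}$ given $(Y_J(t),V_t)$. By data processing, $\mathrm{KL}(\sigma|\pi_j\otimes\mathcal N)\le D_J(t)$. By (23),
$$
W_2^2\big(\mathcal L(Y_j(t),V_t),\sigma\big)\le2r_J\big(D_j(t)-D_J(t)\big).
$$
Since $2C_1r_J/\gamma_*\le1/2$, Proposition 3(c) gives (22). ∎

### 8.3. Proof of Theorem 1

Fix the final time $T=kh$, and set $\lambda=1/(12T_1)=m/(12C_1\gamma)$. We use the weight $\omega(t)=\lambda e^{-\lambda(T-t)}$ and the notation
$$
\langle a\rangle=\int_0^Ta(t)\,\omega(t)\,dt,\qquad E=e^{-\lambda T}\,\mathrm{KL}(\nu_0|\pi),\qquad x_j^2=mE+\langle\delta_j^2\rangle .
$$

**Step 1: from force errors to entropies.** By Proposition 3(a), $d(\omega D_j)\le\omega\,(\lambda D_j+b_j)\,dt$ in the sense of measures. Hence
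$$
\omega(t)D_j(t)\le R_j:=\lambda E+\lambda\langle D_j\rangle+\langle b_j\rangle,\qquad0\le t\le T. \tag{24}
$$

Suppose that a function $A$ with $0\le A\le D_j$ satisfies $D_j(t+\tau)\le D_j(t)-A(t)+\int_t^{t+\tau}b_j$ for all $t$. We claim that
$$
\langle A\rangle\le3\tau R_j .
$$
By (24), the times $t\ge T-\tau$ contribute at most $\tau R_j$. If $T>\tau$, the remaining times contribute at most
$$
\int_0^{T-\tau}\omega(t)\big(D_j(t)-D_j(t+\tau)\big)dt+\tau\langle b_j\rangle\le\int_0^\tau\omega D_j+(1-e^{-\lambda\tau})\langle D_j\rangle+\tau\langle b_j\rangle\le2\tau R_j .
$$
This proves the claim.

Applied to Proposition 3(b), the claim gives $\lambda\langle D_j\rangle\le6\lambda T_1R_j=R_j/2$. Therefore $R_j\le2(\lambda E+\langle b_j\rangle)\le2x_j^2/\gamma$. Applied to (22), it gives $\langle D_j-D_J\rangle\le6T_0R_j$. Together with (24), these bounds yield
$$
D_j(T)+\langle D_j\rangle\lesssim\varkappa x_j^2,\qquad\langle D_j-D_J\rangle\lesssim x_j^2/\gamma_*. \tag{25}
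$$

**Step 2: the unsmoothed entropy.** For $t\ge h$, Proposition 3(a) gives $K(t)\le D_0(t-h)+\int_{t-h}^tb_0$. Since $\lambda h\le1$ and $E\le\varkappa x_J^2$, (25) implies
$$
\langle K\rangle\lesssim E+\langle D_0\rangle+h\langle b_0\rangle\lesssim\varkappa x_J^2+x_0^2/\gamma_* .
$$
By (15), $x_0^2\lesssim mE+h^2p+h^2\langle K\rangle$. As $h^2/\gamma_*\le c^2$, the last term can be absorbed, and
$$
\langle K\rangle\lesssim\varkappa x_J^2+h^2p/\gamma_*. \tag{26}
$$

**Step 3: closing the system.** Define
$$
S=\sum_{i<J}\sqrt{r_{i+1}/\gamma_*}\;x_i,\qquad B=\sqrt{mE}+S+\Lambda h\sqrt{\langle K\rangle},\qquad\eta=\Lambda h^2\sqrt{p/\gamma_*}.
$$
By (20), (25) and Minkowski's inequality,
$$
x_j\lesssim B+\eta\sqrt{\gamma_*/r_{j+1}},\qquad0\le j\le J. \tag{27}
$$
We have $\sum_{i<J}\sqrt{r_{i+1}/\gamma_*}\le2\sqrt{c_0}$ and $r_{J+1}>c_0\gamma_*$. The step-size condition reads $\Lambda h\sqrt\varkappa\le c$. Inserting (27) into the definition of $S$ and into (26), we get
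$$
S\lesssim\sqrt{c_0}\,B+J\eta,\qquad\Lambda h\sqrt{\langle K\rangle}\lesssim c\,x_J+\eta\lesssim cB+\big(1+c/\sqrt{c_0}\big)\eta .
$$
The implicit constants do not depend on $c_0$ or $c$. We fix $c_0$, and then $c$, small enough to absorb the terms containing $B$. This gives
$$
B+x_J\lesssim\sqrt{mE}+\ell\eta .
$$
Finally, by (21) and (25),
$$
W_2(\nu_k,\pi)\lesssim\varkappa x_J+\sqrt{\varkappa\gamma_*}\,S\lesssim\sqrt{E/m}+\varkappa\,\ell^{5/2}h^2\sqrt{p/\gamma_*}.
$$
Undoing the normalization $M=1$ gives the theorem. ∎

## 9. Proofs of the sharpness and of the lack of contraction

### 9.1. Proof of Proposition 1

Here $f(x)=|x|^2/2$, and constants may depend on $\gamma$. For $t=kh+s$, we write $O(h^3)$ for a vector whose $L^2$ norm is at most $Ch^3(\sqrt p+\|(X_{kh},V_{kh})\|_2)$. With $w$ as in Section 8.1,
$$
F_t-X_t=\psi_2(s)X_{kh}+\int_0^sw_u\,du=\frac{s^2}2X_t+O(h^3).
$$
Let $a=1+h^2/6$ and $\zeta(t)=\int_0^s(u^2/2-h^2/6)\,du$. The function $\zeta$ is continuous, $h$-periodic and bounded by $h^3$. With $\tilde V=V+\zeta X$, we have
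$$
dX_t=\big(\tilde V_t+O(h^3)\big)dt,\qquad d\tilde V_t=-\big(\gamma\tilde V_t+aX_t+O(h^3)\big)dt+\sqrt{2\gamma}\,dW_t .
$$
Without the remainders, this linear system is exponentially stable, uniformly in $a\in[1,2]$. Let $\epsilon(t)$ be the $L^2$ distance from $(X_t,\tilde V_t)$ to its stationary solution driven by the same $W$. Duhamel's formula gives
$$
\epsilon(t)\le Ce^{-ct}\epsilon(0)+Ch^3\int_0^te^{-c(t-u)}\big(\sqrt p+\epsilon(h\lfloor u/h\rfloor)\big)du .
$$
For small $h$, it follows that $\epsilon$ is bounded and that $\limsup_{t\to\infty}\epsilon(t)\le Ch^3\sqrt p$. The stationary position is centered Gaussian with covariance $I/a$. Its distance from $\pi$ is $(1-a^{-1/2})\sqrt p$, and $|1-a^{-1/2}-h^2/12|\le h^4$. ∎

### 9.2. Proof of Proposition 2

For $n\ge1$, choose $f$ with
$$
f''(x)=\frac{1+m}2+\frac{1-m}2\cos(nx).
$$
Constants below depend on $m$, $\gamma$ and $h$, but not on $n$. Let $\mathsf J_k$ be the Jacobian of the step $(\vartheta_k,v_k)\mapsto(\vartheta_{k+1},v_{k+1})$. Differentiating (5), with $f''$ and $f'''$ evaluated at $\vartheta_k$,
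$$
\mathsf J_k=\begin{bmatrix}1-\psi_2f''-f'''\,(\varphi_3v_k+\sqrt{2\gamma}\,\xi^{(4)})&\psi_1-\varphi_3f''\\-\psi_1f''-f'''\,(\varphi_2v_k+\sqrt{2\gamma}\,\xi^{(3)})&\psi_0-\varphi_2f''\end{bmatrix}.
$$
The pair $(\xi^{(3)},\xi^{(4)})$ is nondegenerate, and $\psi_0-\varphi_2f''\ge e^{-1}-1/4>0$. Given $(\vartheta_k,v_k)$, the determinant of $\mathsf J_k$ is therefore Gaussian, with standard deviation at least $cn|\sin(n\vartheta_k)|$.

For $N\sim\mathcal N$, the quantity $\mathbf E\log|z+N|$ is bounded below uniformly in $z\in\mathbb R$. Hence
$$
\mathbf E\log|\det\mathsf J_k|\ge\log n+\mathbf E\log|\sin(n\vartheta_k)|-C .
$$
For $k\ge1$, given the previous state, $\vartheta_k$ is Gaussian with variance at least $c$, because $(\xi^{(2)},\xi^{(4)})$ is nondegenerate. The density of $n\vartheta_k$ modulo $2\pi$ is thus bounded uniformly in $n$ and $k$, and $\mathbf E\log|\sin(n\vartheta_k)|\ge-C$.

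Since $\|A\|^2\ge|\det A|$ for every $2\times2$ matrix $A$,
$$
\mathbf E\log\|\mathsf J_k\cdots\mathsf J_1\|\ge\frac k2(\log n-C).
$$
Taking $n$ large completes the proof. ∎
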